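\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tX}{\widetilde{X}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof for the Dual Riemannian\\
Augmented Lagrangian Method for SDPs with Unit Diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}

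\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the global convergence theorem of Wang, Hu, and Xia for \texttt{ManiDSDP}, an inexact augmented Lagrangian method for semidefinite programs with unit diagonal. The theorem assumes a delayed forcing condition, which bounds each eigenvalue defect in terms of the previous defect and the current feasibility residual. The original proof builds a Lyapunov function to absorb the delay, bounds the residuals, and then returns to the defects. We instead eliminate the residual from the forcing condition. One summation then shows that the defects are summable, and the condition is never needed again. All conclusions of the theorem follow, without an upper bound on the penalty parameters. We also show that the forcing condition is equivalent to summability of the weighted defects, and that the certificates and the diagonal multipliers converge as whole sequences.
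\end{abstract}

\section{Introduction}
This note concerns semidefinite programs (SDPs) with unit diagonal, written in dual form as
\begin{equation}\label{dsdp}
\begin{cases}
\inf\limits_{y\in\R^m,\,S\in\Sym_n}&b^{\intercal}y\\
\qquad\text{s.t.}&S=\cA^*(y)-C\succeq0,\\
&\diag(S)=\mathbf 1.
\end{cases}\tag{DSDP}
\end{equation}
The data are a vector $b\in\R^m$, a matrix $C$ in the space $\Sym_n$ of real symmetric matrices of order $n$, and a linear map $\cA:\Sym_n\to\R^m$ with adjoint $\cA^*$. We make one standing assumption.

\begin{assumption}\label{ass:injective}
The map $\cA^*$ is injective; equivalently, $(\cA\cA^*)^{-1}$ exists.
\end{assumption}

Moment relaxations of binary and unit-modulus quadratic programs have this form. To solve them, Wang, Hu, and Xia \cite{WHX} introduced \texttt{ManiDSDP}, an augmented Lagrangian method (ALM) that eliminates $y$ and treats each subproblem by Riemannian optimization over a Burer--Monteiro factor \cite{BM}. The subproblems are solved inexactly. Their error, called the \emph{defect}, is the negative part of the smallest eigenvalue of a certificate matrix.

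The main theorem of that paper \cite[Theorem~5.4]{WHX} assumes a one-step-delayed forcing condition on the defects. It states that the residuals vanish, the defects are summable, the iterates are bounded and approach the Karush--Kuhn--Tucker (KKT) set, and the multipliers converge. This note contributes the following.

\smallskip
$\bullet$ We prove the theorem in full by a shorter argument (Theorem~\ref{thm:main}). Substituting the usual ALM bound for the residual into the forcing condition gives summability of the defects at the outset. This removes the Lyapunov function of \cite{WHX}, its auxiliary constants, and all later uses of the forcing condition. The complete proof consists of Lemmas~\ref{lem:invariants} and~\ref{lem:residual} and the proof of Theorem~\ref{thm:main}. It quotes no convergence result and needs no upper bound on the penalty parameters.

\smallskip
$\bullet$ We obtain two further conclusions. The forcing condition holds exactly when the weighted defects are summable (Corollary~\ref{cor:equivalence}). The certificates and the diagonal multipliers converge (Corollary~\ref{cor:dual}), whereas \cite{WHX} proves convergence only for the multiplier of the affine constraint.

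\smallskip
The underlying tools are classical. The analysis of the ALM through the distance to an optimal multiplier goes back to Rockafellar \cite{Roc}. Liu, Liu, and Ma \cite{LLM} treat summable first-order gaps, and Wang and Hu \cite{WH} treat summable gradient and eigenvalue tolerances for low-rank SDPs. Without its delayed and summable terms, the forcing condition is a case of the relative error test of Solodov and Svaiter \cite{SS}; see also \cite{ES,Sva} for other relative and mixed tests. None of these tests has the delayed defect term of \cite{WHX}. Lemma~\ref{lem:residual} is the standard monotonicity estimate of this literature. It appears in \cite{WHX} with a longer derivation, and ours follows the pattern of \cite[Lemma~2.9]{Sva} and \cite[Section~2.3]{AMS}. Taking a cluster point as the reference point is the familiar argument associated with Opial \cite{Opi} and with quasi-Fej\'er sequences \cite[Proposition~2.2]{Sva}, and \cite{WHX} uses it too. What we change is the treatment of the forcing condition.

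Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:alm} states the iteration. Section~\ref{sec:convergence} proves the theorem and its corollaries and compares the proof with the original one. Section~\ref{sec:conclusions} contains closing remarks.

\section{Notation and preliminaries}\label{sec:prelim}
We keep the notation of \cite{WHX}. The space $\Sym_n$ carries the inner product $\langle A,B\rangle=\Tr(AB)$ and the associated norm $\|\cdot\|$. The vector of diagonal entries of a square matrix $A$ is $\diag(A)$, and the diagonal matrix built from a vector $z$ is $\Diag(z)$. Recall that if $A,B\succeq0$, then $\langle A,B\rangle\geq0$, with equality if and only if $AB=0$. The set
\[
\cM\coloneqq\{S\in\Sym_n\mid S\succeq0,\ \diag(S)=\mathbf1\}
\]
is compact, and its elements have trace $n$. The difference of two elements of $\cM$ is orthogonal to every diagonal matrix.

The KKT set $\cK$ of \eqref{dsdp} consists of the quadruples $(S,y,X,z)\in\Sym_n\times\R^m\times\Sym_n\times\R^n$ with
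\begin{equation}\label{eq:kkt}
S\in\cM,\quad \cA^*(y)-S-C=0,\quad X\succeq0,\quad
\cA(X+\Diag(z))=b,\quad \langle X,S\rangle=0.
\end{equation}
By the fact just recalled, the last condition may be replaced by $XS=0$.

\section{The dual projected ALM iteration}\label{sec:alm}
Put $D\coloneqq\cA^*(\cA\cA^*)^{-1}(b)$, so that $\cA(D)=b$. Algorithm~\ref{alg} lists the outer updates of \texttt{ManiDSDP} \cite[Algorithm~5.1]{WHX} and leaves the inner solver unspecified.

\begin{algorithm}[ht]
\caption{The outer iteration of \texttt{ManiDSDP}}\label{alg}
\begin{algorithmic}[1]
\STATE $\tX^0\gets0$;
\FOR{$k=0,1,2,\ldots$}
\STATE Choose $\sigma_k>0$ and $S^{k+1}\in\cM$;
\STATE $y^{k+1}\gets(\cA\cA^*)^{-1}\cA(S^{k+1}+C)$;
\STATE $R^{k+1}\gets\cA^*(y^{k+1})-S^{k+1}-C$;
\STATE $\tX^{k+1}\gets\tX^k-\sigma_kR^{k+1}$;
\STATE $z^{k+1}\gets\diag\bigl((\tX^{k+1}+D)S^{k+1}\bigr)$;
\STATE $X^{k+1}\gets\tX^{k+1}+D-\Diag(z^{k+1})$;
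\ENDFOR
\end{algorithmic}
\end{algorithm}

We call $R^k$ the residual, $\tX^k$ the multiplier, and $X^k$ the certificate. In \texttt{ManiDSDP}, a trust-region method returns a factor $Y^{k+1}$ whose rows have unit norm, and $S^{k+1}=Y^{k+1}(Y^{k+1})^{\intercal}\in\cM$. Its rank updates, curvature directions, and penalty rule affect only the choices in Step~3. Results on Algorithm~\ref{alg} therefore apply to \texttt{ManiDSDP}.

Whatever the choices in Step~3, the iterates satisfy the last two conditions in \eqref{eq:kkt} exactly (cf.\ \cite[Lemmas~3.2 and~3.3]{WHX}).

\begin{lemma}\label{lem:invariants}
If $k\geq1$, then $\cA(X^k+\Diag(z^k))=b$ and $\langle X^k,S^k\rangle=0$.
\end{lemma}
\begin{proof}
By Steps 4 and 5, every residual lies in $\ker\cA$. Hence so does $\tX^k$, and $\cA(X^k+\Diag(z^k))=\cA(\tX^k+D)=b$. Since $\diag(S^k)=\mathbf1$, Steps 7 and 8 give $\diag(X^kS^k)=z^k-z^k=0$, so $\Tr(X^kS^k)=0$.
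\end{proof}

\section{Global convergence}\label{sec:convergence}
The defect and the weighted defect of the $k$-th iterate are
\[
\nu_k\coloneqq\max\{0,-\lambda_{\min}(X^k)\},\qquad
d_k\coloneqq2n\sigma_{k-1}\nu_k,\qquad k\geq1,
\]
where $\lambda_{\min}$ denotes the smallest eigenvalue. Thus $X^k\succeq-\nu_kI$. The forcing condition of \cite[Assumption~5.2]{WHX} is the following.

\begin{assumption}\label{ass:forcing}
For some $\rho,\theta\geq0$ with $\rho+\theta<1$ and some summable sequence of numbers $\varepsilon_k\geq0$,
\begin{equation}\label{eq:forcing}
d_{k+1}\leq\rho d_k+\theta\sigma_k^2\|R^{k+1}\|^2+\varepsilon_k,\qquad k\geq1.
\end{equation}
\end{assumption}

The next lemma bounds the residual term in \eqref{eq:forcing}. It holds for every run of Algorithm~\ref{alg}.

\begin{lemma}\label{lem:residual}
Given a reference point $(S^\star,y^\star,X^\star,z^\star)\in\cK$, put $\tX^\star\coloneqq X^\star+\Diag(z^\star)-D$ and $a_k\coloneqq\|\tX^k-\tX^\star\|^2$. Then
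\begin{equation}\label{eq:residual}
\sigma_k^2\|R^{k+1}\|^2\leq a_k-a_{k+1}+d_{k+1},\qquad k\geq0.
\end{equation}
\end{lemma}
\begin{proof}
Let $E\coloneqq\tX^{k+1}-\tX^\star$. We have
\[
E=X^{k+1}-X^\star+\Diag(z^{k+1}-z^\star),\qquad
R^{k+1}=S^\star-S^{k+1}+\cA^*(y^{k+1}-y^\star).
\]
Lemma~\ref{lem:invariants} and \eqref{eq:kkt} give $\cA(E)=0$ and $\langle X^{k+1},S^{k+1}\rangle=\langle X^\star,S^\star\rangle=0$. Since $S^\star-S^{k+1}$ has zero diagonal,
\[
\langle E,R^{k+1}\rangle
=\langle E,S^\star-S^{k+1}\rangle
=\langle X^{k+1},S^\star\rangle+\langle X^\star,S^{k+1}\rangle
\geq-n\nu_{k+1},
\]
where the inequality uses $X^{k+1}\succeq-\nu_{k+1}I$, $X^\star\succeq0$, and $S^\star,S^{k+1}\in\cM$. Hence $a_k=\|E+\sigma_kR^{k+1}\|^2\geq a_{k+1}-d_{k+1}+\sigma_k^2\|R^{k+1}\|^2$.
\end{proof}

The following is \cite[Theorem~5.4]{WHX}, with the hypothesis $\sigma_k\leq\sigma_{\max}$ removed.

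\begin{theorem}[Global convergence]\label{thm:main}
Consider a run of Algorithm~\ref{alg} that satisfies Assumption~\ref{ass:forcing} and has $\sigma_k\geq\sigma_{\min}>0$ for all $k$. Write $w^k\coloneqq(S^k,y^k,X^k,z^k)$. If $\cK\neq\emptyset$, then:
\begin{enumerate}[(i)]
\item $R^k\to0$ and $\sum_{k\geq1}\nu_k<\infty$;
\item $\{\tX^k\}$ and $\{w^k\}$ are bounded;
\item all cluster points of $\{w^k\}$ lie in $\cK$;
\item $\dist(w^k,\cK)\to0$, and $\tX^k\to\overline X+\Diag(\overline z)-D$ for some $(\overline S,\overline y,\overline X,\overline z)\in\cK$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take any reference point in $\cK$ and substitute \eqref{eq:residual} into \eqref{eq:forcing}:
\[
(1-\theta)d_{k+1}\leq\rho d_k+\theta(a_k-a_{k+1})+\varepsilon_k.
\]
Sum over $k=1,\ldots,N$. Since $\sum_{k=1}^Nd_k\leq d_1+\sum_{k=1}^Nd_{k+1}$ and $a_{N+1}\geq0$, we get
\begin{equation}\label{eq:defects}
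(1-\rho-\theta)\sum_{k=1}^Nd_{k+1}\leq\rho d_1+\theta a_1+\sum_{k\geq1}\varepsilon_k.
\end{equation}
Thus $\sum_kd_k<\infty$, and $\sum_k\nu_k<\infty$ because $d_k\geq2n\sigma_{\min}\nu_k$.

For every reference point and all $N>j\geq1$, summing \eqref{eq:residual} gives
\begin{equation}\label{eq:tail}
a_N+\sigma_{\min}^2\sum_{k=j+1}^{N}\|R^k\|^2\leq a_j+\sum_{k>j}d_k.
\end{equation}
With $j=1$, this shows that $R^k\to0$ and that $\{\tX^k\}$ is bounded. Then $\{w^k\}$ is bounded too, since $w^k$ is a fixed continuous function of $(S^k,\tX^k)$ and $\cM$ is compact. This proves (i) and (ii).

For (iii), pass to the limit along a convergent subsequence in the relations $S^k\in\cM$, $\cA^*(y^k)-S^k-C=R^k$, $X^k\succeq-\nu_kI$, and in Lemma~\ref{lem:invariants}. By (i), the result is \eqref{eq:kkt}.

A bounded sequence approaches its set of cluster points, so $\dist(w^k,\cK)\to0$. Finally, take a cluster point $(\overline S,\overline y,\overline X,\overline z)$ as the reference point. As $j$ runs through a subsequence on which $w^j$ converges to it, the right-hand side of \eqref{eq:tail} tends to zero. That side bounds $a_N$ for all $N>j$, so $a_N\to0$. This proves (iv).
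\end{proof}

\begin{corollary}\label{cor:equivalence}
If $\cK\neq\emptyset$, then a run of Algorithm~\ref{alg} satisfies Assumption~\ref{ass:forcing} if and only if $\sum_kd_k<\infty$.
\end{corollary}
\begin{proof}
One direction is \eqref{eq:defects}, whose derivation uses no bound on $\sigma_k$. For the other, take $\rho=\theta=0$ and $\varepsilon_k=d_{k+1}$.
\end{proof}

\begin{remark}
When $\sigma_{\min}\leq\sigma_k\leq\sigma_{\max}$, the condition $\sum_kd_k<\infty$ is the same as $\sum_k\nu_k<\infty$. So \cite[Theorem~5.4]{WHX} and its special case for summable spectral tolerances \cite[Corollary~5.6]{WHX} cover the same runs. As a test for stopping the inner solver, \eqref{eq:forcing} keeps the advantage of adapting to the observed residuals.
\end{remark}

The next proof is the usual argument for uniqueness of the dual solution of the Max-Cut relaxation, a fact that goes back to Delorme and Poljak \cite{DP}.

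\begin{corollary}\label{cor:dual}
In Theorem~\ref{thm:main}(iv), one also has $X^k\to\overline X$ and $z^k\to\overline z$.
\end{corollary}
\begin{proof}
Let $(S,y,X,z)$ be any cluster point of $\{w^k\}$. It lies in $\cK$ by (iii), and $X-\overline X=\Diag(\overline z-z)$ by (iv). Therefore
\[
0=\langle X-\overline X,\overline S-S\rangle=\langle X,\overline S\rangle+\langle\overline X,S\rangle.
\]
Both terms are nonnegative, so $X\overline S=0$. Since also $\overline X\,\overline S=0$, we get $\overline z-z=\diag((X-\overline X)\overline S)=0$, and then $X=\overline X$. Thus $(\overline X,\overline z)$ is the only cluster point of the bounded sequence $\{(X^k,z^k)\}$.
\end{proof}

\begin{remark}\label{rem:S}
The hypotheses of Theorem~\ref{thm:main} do not force $S^k$ or $y^k$ to converge. Let $n\geq2$, let $\cA$ be bijective, and let $b=0$. Then $D=0$ and $R^k=\tX^k=X^k=0$ for every choice of the matrices $S^k\in\cM$, so Assumption~\ref{ass:forcing} always holds.
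\end{remark}

\subsection{Why eliminate the residual instead of the defect}
Both proofs rest on \eqref{eq:forcing} and \eqref{eq:residual}. In \cite{WHX}, the forcing condition is used to remove the defect $d_{k+1}$ from \eqref{eq:residual}. This brings in the delayed defect $d_k$, which is absorbed by the Lyapunov function
\[
\mathcal V_k=a_k+\frac{\rho}{1-\rho}\,d_k+\frac{1}{1-\rho}\sum_{j\geq k}\varepsilon_j.
\]
Its descent gives square summability of the residuals. The forcing condition is then used a second time to sum the defects. For the convergence of the multipliers, the Lyapunov argument is applied again at a cluster point, and the two extra terms of $\mathcal V_k$ are removed in the limit.

Eliminating the residual brings in only $\theta d_{k+1}$ and the telescoping difference $\theta(a_k-a_{k+1})$. No weights have to be chosen, and the hypothesis $\rho+\theta<1$ appears as positivity of the coefficient in \eqref{eq:defects}. The conclusion $\sum_kd_k<\infty$ does not involve the reference point, so it remains available when that point is changed.

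The length of the delay also plays no role. Suppose that $\rho d_k$ in \eqref{eq:forcing} is replaced by $\sum_{i=0}^{k-1}\rho_id_{k-i}$, where $\rho_i\geq0$ and $\sum_i\rho_i\leq\rho$. The sum of these terms over $k\leq N$ is still at most $\rho\sum_{k=1}^Nd_k$, so \eqref{eq:defects} and Theorem~\ref{thm:main} hold unchanged.

A smaller saving lies in the derivation of \eqref{eq:residual}. In \cite[Lemma~5.3]{WHX}, the matrix $S^\star-S^{k+1}$ is paired separately with $\tX^{k+1}$, $D$, and $\Diag(z^{k+1})$, and most of the computation concerns $D$. When the two multipliers are subtracted first, $D$ cancels.

\section{Conclusions and future work}\label{sec:conclusions}
Global convergence of \texttt{ManiDSDP} follows from the residual bound \eqref{eq:residual}, used twice. Substituted into the forcing condition, it makes the defects summable. Summed on its own, it then controls the residuals and the multipliers. The sequences $\tX^k$, $X^k$, and $z^k$ all converge.

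We have not addressed whether the warm-started trust-region solver also makes $S^k$ converge when \eqref{dsdp} has several solutions. By Remark~\ref{rem:S}, a proof would have to use properties of that solver beyond the forcing condition.

\end{document}
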